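\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}
\newtheorem{proposition}{Proposition}

\newcommand{\R}{\mathbb R}
\newcommand{\E}{\mathbb E}
\newcommand{\PR}{\mathrm P}
\newcommand{\cS}{\mathcal S}
\newcommand{\cT}{\mathcal T}
\newcommand{\aff}{\mathrm{aff}}
\newcommand{\tr}{\operatorname{tr}}
\newcommand{\dist}{\operatorname{dist}}
\newcommand{\one}{\mathbf 1}

\title{Optimal dimensionality reduction for subspace affinities}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Performance guarantees for subspace clustering are usually stated in terms of the affinities between the subspaces. They survive random projection because $p$ of order $(d+\log L)/\epsilon^2$ dimensions preserve the affinities of $L$ subspaces of dimension $d$ to within $\epsilon$. We ask how many dimensions are really needed. For subspaces of $\R^m$ the answer is, up to numerical constants,
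\[
\min\Big\{m,\ Ld,\ \frac1{\epsilon^2}\Big(d+\frac{\log(2+\epsilon^2L)}{d}\Big)\Big\}.
\]
This dimension is attained by a linear map and cannot be improved by any map. The logarithmic term is divided by $d$, so that a large family of subspaces can need fewer dimensions than the same number of lines. More generally, we find the optimal dimension for preserving the principal angles when the error is averaged over the $k$ worst angles. We also identify the leading constant. For fixed $\epsilon$ and large $d$, $L$, and $m/d$, the optimal dimension is $(1+o(1))d/\epsilon^2$ if and only if $\log L=o(d^2)$, and a Gaussian matrix then attains it. As an application, $O((d+\log N)/\epsilon^2)$ random measurements preserve the affinities between all $d$-dimensional subspaces spanned by points of an arbitrary $N$-point data set.
\end{abstract}

\section{Introduction}

In subspace clustering one partitions a data set according to the subspaces $S_1,\dots,S_L\subseteq\R^m$ that contain its points. The difficulty of this task depends on the relative position of the subspaces. For subspaces $S,T$ of dimension $d$ with principal angles $\theta_1\le\dots\le\theta_d$, the standard measure of relative position is the affinity \cite{SC}
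\[
\aff(S,T)=\sqrt{\frac{\cos^2\theta_1+\dots+\cos^2\theta_d}{d}} .
\]
Heckel, Tschannen, and B\"olcskei \cite{HTB} showed that three clustering algorithms continue to work after the data are randomly projected to $\R^p$. The geometric reason is that projection adds at most a term of order
\begin{equation}\label{eq:old}
\sqrt{\frac{d+\log L}{p}}
\end{equation}
to the affinities. They also observed that principal component analysis, the obvious data-dependent alternative, can do much worse than random projection.

This raises a question about the affinity itself. How many dimensions does it take to preserve the affinities of $L$ subspaces, if any map may be used? The term $\log L$ in \eqref{eq:old} looks unavoidable. For lines it is the Johnson--Lindenstrauss (JL) bound, and a subspace is a larger object than a line. We find that the correct term is $(\log L)/d$. The reason is that the affinity averages over $d$ angles. Once $\log L$ exceeds a constant multiple of $p$, some pair of subspaces may have one badly distorted angle. To distort a fixed fraction of the angles of some pair, however, $\log L$ has to be of order $dp$.

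\paragraph{Formal problem statement and contributions.}
An \emph{arrangement} in $\R^m$ is a tuple $\cS=(S_1,\dots,S_L)$ of $d$-dimensional subspaces, with $L\ge2$. Write $\theta(S,T)=(\theta_1,\dots,\theta_d)$. For a vector $v$, let $|v|_k$ be the root mean square of its $k$ largest entries in modulus. We compare $\cS$ with an arrangement $\cT=(T_1,\dots,T_L)$ in $\R^p$ through
\begin{align*}
\Delta_{\aff}(\cS,\cT)&=\max_{i<j}\,|\aff(S_i,S_j)-\aff(T_i,T_j)|,\\
\Delta_k(\cS,\cT)&=\max_{i<j}\,|\theta(S_i,S_j)-\theta(T_i,T_j)|_k,\qquad 1\le k\le d.
\end{align*}
Thus $\Delta_1$ controls every principal angle, and $\Delta_d$ controls the angles in mean square. These distortions obey the triangle inequality, and $\aff=|\cos\theta|_d$ gives
\[
\Delta_{\aff}\le\Delta_d\le\dots\le\Delta_1 .
\]
Let $p_k=p_k(m,L,d,\epsilon)$ be the least $p$ such that for every arrangement $\cS$ in $\R^m$ there is an arrangement $\cT$ in $\R^p$ with $\Delta_k(\cS,\cT)\le\epsilon$. Define $p_{\aff}$ in the same way. Here $\cT$ may depend on $\cS$ arbitrarily.

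We determine $p_k$ and $p_{\aff}$ up to numerical constants, for all $m,L,d,k$ and all $\epsilon$ below a numerical constant. We then show that Gaussian random projection is optimal for the affinity, including the leading constant, for up to $e^{o(d^2)}$ subspaces. Finally, we show that the gain over \eqref{eq:old} holds for all matrices with independent subgaussian entries, but does not follow from the JL concentration inequality assumed in \cite{HTB}.

\paragraph{Notation.}
We write $\|A\|$ and $\|A\|_F$ for the spectral and Frobenius norms, and $\langle A,B\rangle=\tr(A^TB)$. A matrix is called orthonormal if its columns are. The vector $\sigma(A)$ lists the square roots of the eigenvalues of $A^TA$ in decreasing order, and $|A|_k=|\sigma(A)|_k$. The all-ones vector is $\one$, and $[n]=\{1,\dots,n\}$. Logarithms are natural. The letters $c,C$ denote positive numerical constants whose values may change from line to line.

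\section{A brief review of embeddings of points and subspaces}

The JL lemma \cite{JL} embeds $L$ points in $O(\epsilon^{-2}\log L)$ dimensions. Larsen and Nelson \cite{LN} proved by an encoding argument that this is optimal, even for nonlinear maps, in most of the parameter range. Alon and Klartag \cite{AK} extended the lower bound to the whole range, where it takes the form $\epsilon^{-2}\log(2+\epsilon^2L)$. The matching upper bound is a recent result of Jain \cite{Jain}, who uses the formulation of the problem as semidefinite rank reduction \cite{SYZ}. We claim nothing new for $d=1$ as far as orders of magnitude are concerned.

For subspaces, the bound \eqref{eq:old} was followed by the subspace restricted isometry property of Li and Gu \cite{LG} and Li, Liu, and Gu \cite{LLG}. It was extended to other random matrices in \cite{XLG} and to individual principal angles in \cite{JLG}. These results control relative errors, which is stronger than our requirement when the angles are small. Their bounds on the failure probability for one pair decay at best exponentially in $p$, so they all need $p$ to be at least of order $d+\log L$. An exponent of order $dp$ is familiar for two \emph{independent} uniformly random subspaces, for instance from packing bounds in Grassmannians \cite{BN}. This corresponds to projecting two orthogonal subspaces. We are not aware of a corresponding result for arbitrary arrangements, or of matching lower bounds for $d>1$.

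\section{Main results}

We begin with random projection. A discrete random matrix need not be injective on every $S_\ell$ when $L$ is very large, so we allow the images to be completed arbitrarily to dimension $d$.

\begin{theorem}\label{thm:random}
Let $k\le d\le p$ and $\tau>0$. Let $\Phi\in\R^{p\times m}$ be such that the entries of $\sqrt p\,\Phi$ are i.i.d., centered, subgaussian, and of unit variance. For every arrangement $\cS$, with probability at least $1-e^{-\tau}$, all arrangements $\cT$ with $T_\ell\supseteq\Phi S_\ell$, $\ell\in[L]$, satisfy
\[
\Delta_k(\cS,\cT)\le C_\Phi\sqrt{\frac{d+(\log L+\tau)/k}{p}} .
\]
The constant $C_\Phi$ depends only on the subgaussian norm of the entries of $\sqrt p\,\Phi$.
\end{theorem}

The next result determines what can be achieved with full knowledge of the arrangement.

\begin{theorem}\label{thm:optimal}
Let $k\le d\le p$ and set
\[
\psi_k=\min\Bigg\{1,\sqrt{\frac{d+\log(2+L/p)/k}{p}}\Bigg\}.
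\]
\begin{enumerate}
\item[(i)] For every arrangement $\cS$ in $\R^m$ there is a matrix $A\in\R^{p\times m}$, injective on each $S_\ell$, with $\Delta_k(\cS,A\cS)\le C\psi_k$.
\item[(ii)] If $p\le c\min\{m,Ld\}$, there is an arrangement $\cS$ in $\R^m$ such that $\Delta_k(\cS,\cT)\ge c\psi_k$ for every arrangement $\cT$ in $\R^p$. For $k=d$ this holds with $\Delta_{\aff}$ in place of $\Delta_d$.
\end{enumerate}
\end{theorem}

\begin{corollary}\label{cor:dim}
For $0<\epsilon\le c$ we have, up to numerical constants,
\[
p_k\asymp\min\Big\{m,\ Ld,\ \frac1{\epsilon^2}\Big(d+\frac{\log(2+\epsilon^2L)}{k}\Big)\Big\},
\qquad p_{\aff}\asymp p_d .
\]
The same holds if only linear maps are allowed.
\end{corollary}

For Gaussian matrices we can separate the systematic change in affinity from its fluctuation.

\begin{theorem}\label{thm:gauss}
Let $\Phi\in\R^{p\times m}$ have i.i.d.\ $\mathcal N(0,1/p)$ entries, with $\sqrt p\ge\sqrt d+3$. For $\tau>0$ set
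\[
\delta=\frac{41\sqrt{1+\log L+\tau}}{\sqrt d\,(\sqrt p-\sqrt d)} .
\]
For every arrangement $\cS$, with probability at least $1-e^{-\tau}$, all pairs $i<j$ satisfy
\[
a_{ij}-\delta\ \le\ \aff(\Phi S_i,\Phi S_j)\ \le\ \sqrt{a_{ij}^2+\frac dp\,(1-a_{ij}^2)}+\delta,
\]
where $a_{ij}=\aff(S_i,S_j)$. In particular, $\Delta_{\aff}(\cS,\Phi\cS)\le\sqrt{d/p}+\delta$.
\end{theorem}

This yields the exact leading constant, together with the exact range in which it is valid.

\begin{theorem}\label{thm:sharp}
Fix $\epsilon\in(0,1)$ and let $d\to\infty$, $L\to\infty$, and $m/d\to\infty$. Then
\[
p_{\aff}=(1+o(1))\,\frac d{\epsilon^2}\qquad\text{if and only if}\qquad\log L=o(d^2).
\]
In that case, for every fixed $\eta>0$, a Gaussian matrix with $\lceil(1+\eta)d/\epsilon^2\rceil$ rows achieves $\Delta_{\aff}\le\epsilon$ with probability tending to one.
\end{theorem}

Theorem \ref{thm:random} is proved in Appendix \ref{app:random}, Theorem \ref{thm:optimal} and Corollary \ref{cor:dim} in Appendix \ref{app:optimal}, and Theorems \ref{thm:gauss} and \ref{thm:sharp} in Appendix \ref{app:gauss}.

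By Corollary \ref{cor:dim}, the term $\log L$ in \eqref{eq:old} is the price of protecting the single worst principal angle. For the affinity, the number of subspaces stops mattering at $L\approx\epsilon^{-2}$ and does not matter again until $\log L\approx d^2$. The required dimension is also not monotone in $d$. For fixed $\epsilon$ and large $L$ and $m$, it is of order $\log L$ for lines, falls to order $\sqrt{\log L}$ at $d\approx\sqrt{\log L}$, and then grows linearly.

The results also limit what any data-dependent method can gain in the worst case. If $L\ge\epsilon^{-3}$ or $\log(1/\epsilon)\le dk$, the dimension supplied by Theorem \ref{thm:random} is within a constant of the third term in Corollary \ref{cor:dim}. The better of random projection and restriction to the span of the subspaces is then optimal up to a constant. In the range of Theorem \ref{thm:sharp}, not even a constant factor can be gained. We do not determine the leading constant outside that range.

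The expression $a_{ij}^2+(d/p)(1-a_{ij}^2)$ in Theorem \ref{thm:gauss} was introduced in \cite{LG,LLG} as an approximation to the squared affinity after projection. We show that it is an upper bound on the mean for all angles, with equality for orthogonal subspaces, and that the fluctuations are of order $(dp)^{-1/2}$ for $p\ge 2d$.

Our bounds improve the order of \eqref{eq:old} when $\log L\gg d$. Families of this size arise as soon as subspaces are fitted to data. Examples are methods that compare locally estimated subspaces \cite{YP} and methods that merge the spans of preliminary clusters \cite{WWS}. Subspaces chosen after the projected data have been seen depend on $\Phi$, so one wants a statement about all candidates at once.

\begin{corollary}\label{cor:spans}
Fix any $N\ge2$ points in $\R^m$, and let $\Phi$ be Gaussian with $p\ge C(d+\log N)/\epsilon^2$, where $\epsilon\le1$. With probability at least $1-1/N$,
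\[
|\aff(\Phi S,\Phi T)-\aff(S,T)|\le\epsilon
\]
for all $d$-dimensional subspaces $S,T$ spanned by subsets of the points.
\end{corollary}

This is Theorem \ref{thm:random} with $k=d$, $L\le N^d$, and $\tau=\log N$. The usual route, through near-isometry on all such spans \cite{Magen}, takes order $\epsilon^{-2}d\log N$ dimensions. If $\log N=o(d)$ and $\epsilon$ is fixed, Theorem \ref{thm:gauss} shows that $(1+o(1))d/\epsilon^2$ dimensions suffice.

The gain also carries over to the condition for sparse subspace clustering (SSC) in \cite[Thm.~2]{HTB}. In the model used there, $n_\ell$ points are drawn uniformly from the unit sphere of $S_\ell$, $N=\sum_\ell n_\ell$, and the ratios $\rho_\ell=(n_\ell-1)/d$ have minimum $\rho_{\min}\ge\rho_0$, for a numerical constant $\rho_0>1$.

\begin{corollary}\label{cor:ssc}
Let $\Phi$ be as in Theorem \ref{thm:random} and $0<\tau\le\log N$. Suppose that
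\begin{equation}\label{eq:ssc}
\max_{i<j}\aff(S_i,S_j)+C'_\Phi\sqrt{\frac{d+(\log L+\tau)/d}{p}}\le\frac{\sqrt{\log\rho_{\min}}}{65\log N},
\end{equation}
where $C'_\Phi$ depends only on the subgaussian norm. Then SSC applied to the projected data connects no two points from different subspaces, with probability at least $1-2e^{-\tau}-N^{-1}-\sum_\ell n_\ell e^{-\sqrt{\rho_\ell}\,d}$.
\end{corollary}

The proof is at the end of Appendix \ref{app:random}. The right-hand side of \eqref{eq:ssc} is that of \cite{HTB}. It accounts for the individual data points, and we have not tried to improve it.

\section{Impact of the choice of projection matrix}

The analysis of SSC in \cite{HTB} assumes only that $\|\Phi x\|_2$ concentrates for each fixed $x$. No hypothesis of this kind can imply Theorem \ref{thm:random}, so a term of order $\log L$ is necessary at that level of generality.

\begin{proposition}
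Let $p$ be a multiple of $2^d$, $L=5^p+1$, and $m=Ld$. There is a random matrix $\Phi\in\R^{p\times m}$ such that $\Phi x\sim\mathcal N(0,\|x\|_2^2I/p)$ for every $x\in\R^m$, and an arrangement $\cS$ such that $\Delta_{\aff}(\cS,\Phi\cS)\ge7/8$ almost surely.
\end{proposition}

For the same parameters, a matrix with i.i.d.\ Gaussian entries achieves $\Delta_{\aff}\le C/\sqrt d$ with probability at least $1-e^{-p}$, by Theorem \ref{thm:random}.

\begin{proof}
Take symmetric $p\times p$ matrices $J_1,\dots,J_d$ with $J_a^2=I$ and $J_aJ_b=-J_bJ_a$ for $a\ne b$. The classical choice is $J_a=Z^{\otimes(a-1)}\otimes X\otimes I$, with $X=\left(\begin{smallmatrix}0&1\\1&0\end{smallmatrix}\right)$ and $Z=\left(\begin{smallmatrix}1&0\\0&-1\end{smallmatrix}\right)$. Let $g_1,\dots,g_L$ be i.i.d.\ $\mathcal N(0,I/p)$, and let the $\ell$th block of $d$ columns of $\Phi$ be $[J_1g_\ell\ \cdots\ J_dg_\ell]$. Then $\Phi x=\sum_\ell(\sum_ax_{\ell a}J_a)g_\ell$. Since $(\sum_ax_{\ell a}J_a)^2=(\sum_ax_{\ell a}^2)I$, this vector has the stated distribution.

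Let $S_\ell$ be the $\ell$th coordinate block, so that all affinities are zero. With $u_\ell=g_\ell/\|g_\ell\|_2$, the matrix $U_\ell=[J_1u_\ell\ \cdots\ J_du_\ell]$ is an orthonormal basis of $\Phi S_\ell$, because $J_aJ_b$ is antisymmetric for $a\ne b$. Among more than $5^p$ unit vectors in $\R^p$, two are within distance $1/2$. For this pair,
\[
\aff(\Phi S_i,\Phi S_j)=\|U_i^TU_j\|_F/\sqrt d\ge\tr(U_i^TU_j)/d=u_i^Tu_j\ge7/8 .\qedhere
\]
\end{proof}

\appendix

\section{Proof of Theorem \ref{thm:random}}\label{app:random}

We use the following standard facts throughout the appendices.
\begin{enumerate}
\item[(F1)] $|\cdot|_k$ is a unitarily invariant norm. It satisfies $|A|_k\le\|A\|$, $|A|_k\le\|A\|_F/\sqrt k$, and $|XAY|_k\le\|X\|\,|A|_k\|Y\|$. Mirsky's inequality gives $|\sigma(A)-\sigma(B)|_k\le|A-B|_k$. See \cite{Bhatia}.
\item[(F2)] Every subset of the unit ball of a $v$-dimensional normed space contains an $\eta$-net of size at most $(1+2/\eta)^v$.
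\item[(F3)] If $f$ is a $1$-Lipschitz function of a standard Gaussian vector and $M$ is its mean or a median, then $\PR[f\ge M+t]$ and $\PR[f\le M-t]$ are at most $e^{-t^2/2}$ \cite{Ledoux}.
\item[(F4)] A standard Gaussian $p\times d$ matrix $X$, $p\ge d$, has $\E\|X\|\le\sqrt p+\sqrt d$ and $\E\sigma_{\min}(X)\ge\sqrt p-\sqrt d$ \cite{DS}.
\item[(F5)] For a centered Gaussian measure $\gamma$ and closed convex sets $K_1,K_2$ symmetric about the origin, $\gamma(K_1\cap K_2)\ge\gamma(K_1)\gamma(K_2)$ \cite{Royen}.
\end{enumerate}

The proof has a deterministic and a probabilistic part. The deterministic part shows that a few bad singular values can spoil only a few principal angles. It requires no bound on the condition number, and none is available when $\log L\gg p$.

\begin{lemma}\label{lem:pert}
Let $S,T\subseteq\R^m$ have dimension $d$, let $W$ be an orthonormal basis of $S+T$, and let $A\in\R^{p\times m}$. If $S'\supseteq AS$ and $T'\supseteq AT$ have dimension $d$, then
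\[
|\theta(S',T')-\theta(S,T)|_k\le10\,|\sigma(AW)-\one|_k .
\]
\end{lemma}

\begin{proof}
Set $\beta=|\sigma(AW)-\one|_k$. After appending zero rows to $A$ if necessary, the polar decomposition gives an orthonormal $Q$ with $|AW-Q|_k=\beta$. Let $U,V$ be orthonormal bases of $S,T$. The matrices $\tilde U=QW^TU$ and $\tilde V=QW^TV$ are orthonormal, their spans have principal angles $\theta=\theta(S,T)$, and $|AU-\tilde U|_k\le\beta$.

The polar decomposition within $S'$ gives $AU=U'B$, where $U'$ is an orthonormal basis of $S'$ and $B\succeq0$. By (F1),
\[
|U'-AU|_k=|\sigma(AU)-\one|_k\le|AU-\tilde U|_k\le\beta .
\]
Hence $|U'-\tilde U|_k\le2\beta$. Likewise $T'$ has an orthonormal basis $V'$ with $|V'-\tilde V|_k\le2\beta$.

The cosines of $\theta'=\theta(S',T')$ are the singular values of $U'^TV'$, and the sines are those of $(I-U'U'^T)V'$. Replacing $U',V'$ by $\tilde U,\tilde V$ one factor at a time and using (F1), we get $|\cos\theta'-\cos\theta|_k\le4\beta$ and $|\sin\theta'-\sin\theta|_k\le6\beta$. Finally, $\sin+\cos\ge1$ on $[0,\pi/2]$, so that $|x-y|\le|\cos x-\cos y|+|\sin x-\sin y|$ on this interval.
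\end{proof}

Let $W_{ij}$ be an orthonormal basis of $S_i+S_j$. By Lemma \ref{lem:pert}, it suffices to show that, with probability at least $1-e^{-\tau}$,
\begin{equation}\label{eq:sv}
\max_{i<j}|\sigma(\Phi W_{ij})-\one|_k\le\frac{C_\Phi}{10}\sqrt{\frac{d+(\log L+\tau)/k}{p}} .
\end{equation}

\paragraph{Proof of \eqref{eq:sv}:}
Fix $W=W_{ij}$, with $r\le2d$ columns, and set $Y=W^T\Phi^T\Phi W-I$. For $R>0$ define $\|M\|_\star=\max\{\|M\|,\|M\|_F/R\}$. Let $\mathcal M$ be the set of symmetric $r\times r$ matrices of rank at most $k$ with $\|M\|_\star\le1$, and let $\zeta=\sup_{M\in\mathcal M}\langle M,Y\rangle$.

For fixed $M\in\mathcal M$, the variable $\langle M,Y\rangle$ is a centered quadratic form in the entries of $\sqrt p\,\Phi$. Its matrix $p^{-1}I_p\otimes WMW^T$ has Frobenius norm at most $R/\sqrt p$ and spectral norm at most $1/p$. The Hanson--Wright inequality \cite{RV} bounds the probability that a centered quadratic form with matrix $B$ exceeds $u$ by $2\exp(-c'\min\{u^2/\|B\|_F^2,u/\|B\|\})$, with $c'$ depending only on the subgaussian norm. Thus
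\[
\PR[\langle M,Y\rangle>R^2/2]\le2e^{-c'pR^2/4}.
\]
Every $M\in\mathcal M$ has the form $EDE^T$ with $E\in\R^{r\times k}$ orthonormal and $D$ diagonal. Take $1/12$-nets for $E$ in $\|\cdot\|$ and for $D$ in $\|\cdot\|_\star$. By (F2) they yield a $1/4$-net $\mathcal M_0$ of $\mathcal M$ in $\|\cdot\|_\star$ of size at most $25^{(r+1)k}\le e^{10dk}$. The difference between $M$ and its net point has rank at most $2k$, so it is a sum of two elements of $\frac14\mathcal M$. Therefore $\zeta\le\max_{M\in\mathcal M_0}\langle M,Y\rangle+\zeta/2$, and
\begin{equation}\label{eq:zeta}
\PR[\zeta>R^2]\le2\exp(10dk-c'pR^2/4).
\end{equation}

Suppose that $\zeta\le R^2$. Let $s_1,\dots,s_k$ be the entries of $\sigma(\Phi W)$ farthest from $1$. Then $y_a=s_a^2-1$ are eigenvalues of $Y$, with orthonormal eigenvectors $e_a$. Put
\[
M=\sum_{a=1}^k\mathrm{sign}(y_a)\min\{|y_a|,1\}\,e_ae_a^T,\qquad
q=\langle M,Y\rangle=\sum_{a=1}^k\min\{y_a^2,|y_a|\}.
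\]
We have $\|M\|\le1$ and $\|M\|_F^2\le q$. If $q>R^2$, then $Rq^{-1/2}M\in\mathcal M$, which gives $\zeta\ge R\sqrt q>R^2$. Hence $q\le R^2$. Since $(s_a-1)^2\le\min\{y_a^2,|y_a|\}$, it follows that $|\sigma(\Phi W)-\one|_k\le R/\sqrt k$. Choosing $R^2=4(10dk+2\log L+\tau)/(c'p)$ and summing \eqref{eq:zeta} over the at most $L^2/2$ pairs proves \eqref{eq:sv}. \qed

\paragraph{Proof of Corollary \ref{cor:ssc}:}
Let $U_\ell$ be an orthonormal basis of $S_\ell$, and $V_\ell=\Phi U_\ell$. By \cite[Thm.~5]{HTB}, SSC makes no false connections with probability at least $1-N^{-1}-\sum_\ell n_\ell e^{-\sqrt{\rho_\ell}\,d}$, provided that the $V_\ell$ have full rank and
\[
\max_{i\ne j}\frac{\|V_i^\dagger V_j\|_F}{\sqrt d}\le\frac{\sqrt{\log\rho_{\min}}}{64\log N},
\]
where $V_i^\dagger$ is the pseudoinverse. As $\rho_{\min}\le N$, condition \eqref{eq:ssc} forces $p\ge (C'_\Phi)^2d\log N$. If $C'_\Phi$ is large enough, \eqref{eq:sv} with $k=1$ then places all singular values of all $V_\ell$ in $[199/200,201/200]$. In that case $\|V_i^\dagger V_j\|_F/\sqrt d\le\frac{65}{64}\aff(\Phi S_i,\Phi S_j)$. Theorem \ref{thm:random} with $k=d$ and \eqref{eq:ssc} complete the proof. \qed

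\section{Proof of Theorem \ref{thm:optimal}}\label{app:optimal}

\subsection{The upper bound}

We remove a fixed fraction of the dimensions at a time. Let $\mathrm{Sym}_n$ be the space of symmetric $n\times n$ matrices with the Frobenius inner product, and $\gamma$ its standard Gaussian measure. A sample from $\gamma$ can be written as $G=(X+X^T)/2$ with $X$ standard Gaussian, so $\E\|G\|\le2\sqrt n$ by (F4). The following lemma is a matrix version of the partial coloring theorem of Rothvoss \cite{Rothvoss}, and the proof follows his projection argument.

\begin{lemma}\label{lem:color}
Let $\alpha=1/900$ and $n\ge n_0$, where $n_0$ is a numerical constant. Let $K\subseteq\mathrm{Sym}_n$ be closed, convex, and symmetric about the origin, with $\gamma(K)\ge e^{-\alpha n^2}$. Then there is an $H\in K$ such that $I+4H/\sqrt n$ is positive semidefinite and has rank at most $(1-\alpha/2)n$.
\end{lemma}

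\begin{proof}
Set $b=\sqrt n/4$, $r=\lceil\alpha n\rceil\le2\alpha n$, and $K'=K\cap\{\|H\|\le3\sqrt n\}$. By Markov's inequality and (F5), $\gamma(K')\ge\gamma(K)/3\ge e^{-2\alpha n^2}$. Let $\mathcal E$ be a $1/25$-net, in spectral norm, of the orthonormal $n\times r$ matrices, with $|\mathcal E|\le51^{nr}\le e^{8\alpha n^2}$.

Fix $E\in\mathcal E$. The subspace $F=\{H:E^THE=0\}$ has codimension at most $r^2$. The Gaussian measure of the section of $K'$ by a translate of $F$ is an even log-concave function of the translation, and so is largest at the origin. Hence $K'\cap F$ has measure at least $e^{-2\alpha n^2}$ within $F$. The distance to $K'\cap F$ vanishes on this set, so by the lower tail in (F3) its mean within $F$ is at most $2\sqrt\alpha\,n$. Adding the component of $G$ orthogonal to $F$ gives
\[
\E\dist(G,K'\cap F)\le2\sqrt\alpha\,n+r\le4\sqrt\alpha\,n .
\]
By (F3), this distance exceeds $9\sqrt\alpha\,n=0.3n$ with probability at most $e^{-12\alpha n^2}$. Also, $\|G\|_F^2$ is chi-square with $n(n+1)/2$ degrees of freedom. For large $n$ we can therefore fix a $G$ with $\|G\|_F\ge0.7n$ such that $\dist(G,K'\cap F)\le0.3n$ for all $E\in\mathcal E$.

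Let $H$ be the point of $K'\cap\{\|H\|\le b\}$ closest to $G$. Since $\|H\|_F\le n/4$, we have $\|G-H\|_F\ge0.45n$. We claim that at least $r$ eigenvalues of $H$ have modulus $b$. Suppose not, and let $E_0$ consist of orthonormal eigenvectors for the $r$ eigenvalues of largest modulus. Choose $E\in\mathcal E$ with $\|E-E_0\|\le1/25$, and $H'\in K'$ with $E^TH'E=0$ and $\|G-H'\|_F\le0.3n$. Then $\|E_0^TH'E_0\|\le6\sqrt n/25=b-\sqrt n/100$.

Put $H_t=(1-t)H+tH'\in K'$, and write $bI\pm H_t$ in blocks according to the span of $E_0$ and its orthogonal complement. The first diagonal block is $\succeq(t\sqrt n/100)I$. The second converges to a positive definite matrix as $t\to0$. The off-diagonal block is $O(t)$. Taking Schur complements shows that $bI\pm H_t\succeq0$, that is, $\|H_t\|\le b$, for small $t>0$. But $H_t$ is strictly closer to $G$ than $H$ is. This contradiction proves the claim.

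After replacing $H$ by $-H$ if necessary, at least $r/2$ eigenvalues equal $-b$. Then $I+H/b$ has the required properties.
\end{proof}

Consider an arrangement in $\R^n$, where $n>p$ and $n\ge n_0$, with orthonormal bases $W_{ij}$ of $S_i+S_j$. Define $t>0$ by $e^{-t^2/2}=\alpha(2+L/n)^{-2}$, so that $t^2\le C\log(2+L/p)$. Let
\[
K=\bigcap_{i<j}\Big\{H\in\mathrm{Sym}_n:\ |W_{ij}^THW_{ij}|_k\le3\sqrt d+t/\sqrt k\Big\}.
\]
The seminorm $H\mapsto|W_{ij}^THW_{ij}|_k$ is $k^{-1/2}$-Lipschitz and has Gaussian mean at most $2\sqrt{2d}\le3\sqrt d$. By (F3) and (F5),
\[
\gamma(K)\ge(1-e^{-t^2/2})^{L^2/2}\ge\exp(-L^2e^{-t^2/2})\ge e^{-\alpha n^2}.
\]
Take $H$ from Lemma \ref{lem:color}, and factor $I+4H/\sqrt n=A^TA$, where $A$ has
\[
n'=\max\{p,\lfloor(1-\alpha/2)n\rfloor\}
\]
rows. Since $|s-1|\le|s^2-1|$ for $s\ge0$,
\[
|\sigma(AW_{ij})-\one|_k\le\frac4{\sqrt n}\,|W_{ij}^THW_{ij}|_k\le C\sqrt{\frac{d+\log(2+L/p)/k}{n}} .
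\]
As $n'\ge d$, an arbitrarily small perturbation makes $A$ injective on every $S_\ell$. By Lemma \ref{lem:pert}, passing from $\R^n$ to $\R^{n'}$ causes a distortion of the same order as the last bound.

We now prove (i). The case $p\ge m$ is trivial. If $p<n_0$, then $\psi_k\ge n_0^{-1/2}$, and any $A$ that is injective on each $S_\ell$ will do. Otherwise we repeat the step above from $n=m$ until dimension $p$ is reached. Read backwards, the dimensions $n$ at which a step is taken are at least $p(1-\alpha/2)^{-j}$, $j=0,1,\dots$. The sum of $n^{-1/2}$ over these dimensions is at most $Cp^{-1/2}$. The triangle inequality for $\Delta_k$ and the trivial bound $\Delta_k\le\pi/2$ give (i). \qed

\subsection{The lower bound}

It suffices to exhibit at most $L$ subspaces, since repeating subspaces cannot decrease the distortion.

The term $\sqrt{d/p}$ comes from the simplex bound \cite{CHS}. Let $\cS$ consist of $L_0=\min\{L,\lfloor m/d\rfloor\}$ mutually orthogonal subspaces, and let $P_\ell$ be the orthogonal projector onto $T_\ell$. Since $\langle P_i,P_j\rangle=d\,\aff(T_i,T_j)^2$,
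\[
\frac{(L_0d)^2}{p}\le\Big\|\sum_\ell P_\ell\Big\|_F^2\le L_0d+L_0^2d\,\Delta_{\aff}(\cS,\cT)^2 .
\]
Every arrangement $\cT$ in $\R^p$ therefore satisfies
\begin{equation}\label{eq:simplex}
\Delta_{\aff}(\cS,\cT)^2\ge\frac dp-\frac1{L_0}.
\end{equation}

For the logarithmic term we tensor the point configurations of Larsen and Nelson \cite{LN} with $\R^d$. We count them by a volume argument of the kind used by Alon and Klartag \cite{AK}. The factor $k$ appears because, for all but a fraction $1/d$ of the subspaces, only $k$ vectors need to be recorded.

\begin{lemma}\label{lem:count}
Let $\max\{dk,18\}\le\lambda\le kp$ and $\xi=\sqrt{\lambda/(kp)}$. There is an arrangement $\cS$ of at most $pe^\lambda$ subspaces, in some Euclidean space, such that $\Delta_k(\cS,\cT)\ge\xi/200$ for all $\cT$ in $\R^p$. For $k=d$ the same holds with $\Delta_{\aff}$.
\end{lemma}

\begin{proof}
Set
\[
\eta=10^{-3},\quad s=\lfloor(40\eta\xi)^{-2}\rfloor,\quad a=s^{-1/2},\quad n=\lfloor pe^\lambda/2\rfloor,\quad M=\lfloor n/d\rfloor .
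\]
Then $a/8\ge5\eta\xi=\xi/200$. Using $M\ge pe^\lambda/(8d)$ and $\lambda\ge\max\{dk,18\}$, we also have
\begin{equation}\label{eq:params}
s\ge\frac{kp}{3200\,\eta^2\lambda},\qquad\frac Ms\ge200\,\eta^2e^\lambda\frac{\lambda}{dk}\ge e^{\lambda/2}.
\end{equation}
A \emph{pattern} is a tuple $(I_1,\dots,I_n)$ of $s$-element subsets of $[M]$. With it we associate the following $M+n\le pe^\lambda$ subspaces of $\R^M\otimes\R^d$:
\[
E_j=e_j\otimes\R^d,\quad j\in[M],\qquad\quad F_i=\Big(a\sum_{j\in I_i}e_j\Big)\otimes\R^d,\quad i\in[n].
\]
All $d$ principal angles between $F_i$ and $E_j$ have the same cosine $c_{ij}$, which is $a$ if $j\in I_i$ and $0$ otherwise. Suppose, for a contradiction, that each of these arrangements has an image in $\R^p$ with distortion at most $a/8$.

Fix a pattern. Let $U_j\in\R^{p\times d}$ be an orthonormal basis of the image of $E_j$, and let $V_i\in\R^{p\times k}$ consist of any $k$ orthonormal vectors in the image of $F_i$. If $\theta'$ is the vector of principal angles between the two images, then $\|U_j^TV_i\|_F=\|\mathrm{diag}(\cos\theta')O\|_F$ for some orthonormal $O\in\R^{d\times k}$. This differs from $c_{ij}\sqrt k$ by at most $\sqrt k\,|\cos\theta'-c_{ij}\one|_k$. Hence
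\begin{equation}\label{eq:decode}
\Big|\,\|U_j^TV_i\|_F/\sqrt k-c_{ij}\Big|\le a/8 .
\end{equation}
For $k=d$, the quantity $\|U_j^TV_i\|_F/\sqrt k$ is the affinity, so \eqref{eq:decode} needs only $\Delta_{\aff}\le a/8$.

Next perturb the bases. Let $U_j'=U_j+Y_j$ and $V_i'=V_i+Z_i$, where all entries of the $Y_j$ and $Z_i$ are i.i.d.\ $\mathcal N(0,\eta^2/p)$. There are $v=(Md+nk)p\le2nkp$ such entries. Consider the events
\begin{align*}
\mathcal E_1&=\big\{\|Y_j\|\le1\text{ and }\|Y_j^TV_i\|_F\le a\sqrt k/8\text{ for all }i,j\big\},\\
\mathcal E_2&=\big\{\|Z_i\|\le1\text{ and }\|U_j'^TZ_i\|_F\le a\sqrt k/8\text{ for all }i,j\big\}.
\end{align*}
Condition on a value of $(Y_j)$ in $\mathcal E_1$, so that $\|U_j'\|\le2$. Then $\|U_j'^TZ_i\|_F$ has mean at most $2\eta\sqrt{dk/p}\le2\eta\sqrt{\lambda/p}$, and is a $(2\eta/\sqrt p)$-Lipschitz function of a standard Gaussian vector. Since $a\sqrt k/8\ge5\eta\sqrt{\lambda/p}$, each Frobenius constraint in $\mathcal E_2$ fails with probability at most $e^{-\lambda}$, by (F3). The same calculation applies to the Frobenius constraints in $\mathcal E_1$. Each spectral constraint holds with probability at least $1/2$, by (F4). Applying (F5) to $\mathcal E_1$, and conditionally to $\mathcal E_2$, gives
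\[
\PR[\mathcal E_1\cap\mathcal E_2]\ge2^{-M-n}(1-e^{-\lambda})^{2Mn}\ge2^{-M-n}e^{-2Mp}\ge e^{-3v}.
\]

Let $\Omega\subseteq\R^v$ be the set of values that $((U_j'),(V_i'))$ takes on $\mathcal E_1\cap\mathcal E_2$. The density of this random vector is at most $(2\pi\eta^2/p)^{-v/2}$, so $\Omega$ has volume at least $e^{-3v}(2\pi\eta^2/p)^{v/2}$. Moreover, $\Omega$ lies in the centered ball of radius $2\sqrt{v/p}$, whose volume is at most $(8\pi e/p)^{v/2}$.

On $\Omega$, the identity $U_j'^TV_i'=U_j^TV_i+Y_j^TV_i+U_j'^TZ_i$ and \eqref{eq:decode} show that $\|U_j'^TV_i'\|_F/\sqrt k$ is within $3a/8$ of $c_{ij}$. Comparing it with $a/2$ recovers the pattern. The sets $\Omega$ of different patterns are therefore disjoint, and
\[
(M/s)^{sn}\le\binom Ms^n\le\big(2e^{7/2}/\eta\big)^v\le(67/\eta)^{2nkp}.
\]
With \eqref{eq:params}, this gives $1/(6400\eta^2)\le2\log(67/\eta)$. For $\eta=10^{-3}$ the left side exceeds $156$ and the right side is below $23$, a contradiction.
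\end{proof}

We now prove (ii). Let $\lambda=\min\{kp,\max\{0,\log(L/p)\}\}$, and note that $\psi_k^2\le3(d+\lambda/k)/p$.

If $\lambda<\max\{dk,18\}$, then $\psi_k^2\le57d/p$. For $c\le1/4$ we have $L_0\ge2p/d$, so \eqref{eq:simplex} gives $\Delta_k^2\ge\Delta_{\aff}^2\ge d/(2p)$, as required.

Otherwise $\psi_k^2\le6\xi^2$ and $pe^\lambda\le L$. Take the arrangement $\cS$ of Lemma \ref{lem:count}, and use part (i) to map it to an arrangement $\cS'$ in $\R^m$. Since $m\ge p/c$,
\[
\Delta_k(\cS,\cS')\le C\sqrt{\frac{d+\log(2+e^\lambda)/k}{m}}\le C\sqrt{3c}\,\xi\le\frac{\xi}{400}
\]
if $c$ is small enough. By the triangle inequality, $\Delta_k(\cS',\cT)\ge\xi/400$ for all $\cT$ in $\R^p$. For $k=d$ the same argument applies to $\Delta_{\aff}$. \qed

\subsection{Proof of Corollary \ref{cor:dim}}

Write $q=d+\log(2+\epsilon^2L)/k$. Restriction to the span of the subspaces gives zero distortion in dimension $\min\{m,Ld\}$. If $p\ge Bq/\epsilon^2$ with $B\ge1$, then $L/p\le\epsilon^2L$, and so $\psi_k\le\epsilon/\sqrt B$. Theorem \ref{thm:optimal}(i) with a large constant $B$ gives the upper bound, by a linear map.

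Conversely, let $p=p_k$, or let $p=p_{\aff}$ and $k=d$. Let $c$ be the constant in Theorem \ref{thm:optimal}(ii), and take $\epsilon<c$. We may assume $p\le c\min\{m,Ld\}$. Then $\psi_k\le\epsilon/c<1$. With $u=\epsilon^2p$, this reads $d+\log(2+\epsilon^2L/u)/k\le u/c^2$. Since $\log(2+\epsilon^2L/u)\ge\log(2+\epsilon^2L)-u$, we obtain $q\le(1+c^{-2})u$. \qed

\section{Proof of Theorems \ref{thm:gauss} and \ref{thm:sharp}}\label{app:gauss}

Fix a pair $S,T$ with principal angles $\theta_1,\dots,\theta_d$. Write
\[
a=\aff(S,T),\qquad a'=\aff(\Phi S,\Phi T),\qquad\mu^2=\E a'^2,\qquad\omega=\frac1{\sqrt d\,(\sqrt p-\sqrt d)} .
\]
We show below that
\begin{equation}\label{eq:mean}
\max\Big\{\frac dp,\ a^2-\frac{1-a^2}{p-d-1}\Big\}\le\mu^2\le a^2+\frac dp(1-a^2)
\end{equation}
and that, for all $t>0$,
\begin{equation}\label{eq:fluct}
\PR\big[|a'-\mu|>(8t+24)\omega\big]\le4e^{-t^2/2}.
\end{equation}
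These bounds imply Theorem \ref{thm:gauss}. Indeed, if $a>\mu$, then \eqref{eq:mean} and $p\ge d+2$ give
\[
a-\mu\le\frac{a^2-\mu^2}{2\mu}\le\frac{\sqrt{p/d}}{2(p-d-1)}\le\frac{\sqrt{p/d}}{p-d}\le\omega .
\]
Now take $t^2=4\log L+2\tau+2$ in \eqref{eq:fluct}, sum over all pairs, and note that $(8t+25)\omega\le\delta$.

For both proofs, let $U,V$ be bases of principal vectors of $S,T$, so that $U^TV=\mathrm{diag}(\cos\theta)$. Then $(\sqrt p\,\Phi U,\sqrt p\,\Phi V)$ is distributed as $(X,X')$, where
\[
X'=X\,\mathrm{diag}(\cos\theta)+X''\,\mathrm{diag}(\sin\theta)
\]
and $X,X''$ are independent standard Gaussian $p\times d$ matrices.

\paragraph{Proof of \eqref{eq:mean}:}
Let $P(X)$ be the orthogonal projector onto the column span of $X$, so that $d\mu^2=\E\langle P(X),P(X')\rangle$. Expand the entries of $P$ in orthonormal Hermite polynomials. As $P$ is even in each column of $X$, only even degrees in each column occur. For $\nu\in\{0,1,\dots\}^d$, let $w_\nu\ge0$ be the sum of the squared coefficients of the polynomials of degree $2\nu_j$ in column $j$, for all $j$. With $t_j=\cos^2\theta_j$, Mehler's formula gives
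\[
d\mu^2=\sum_\nu w_\nu\prod_jt_j^{\nu_j},\qquad\sum_\nu w_\nu=\E\|P\|_F^2=d,\qquad w_0=\|\E P\|_F^2=\frac{d^2}p .
\]
In particular $\mu^2\ge d/p$.

Since $P$ is invariant under permutations of the columns, $w_\nu$ is invariant under permutations of $\nu$. For $\nu\ne0$, the product $\prod_jt_j^{\nu_j}$ is at most $t_i$ for any $i$ with $\nu_i\ge1$. Its average over the permutations of $\nu$ is thus at most $d^{-1}\sum_jt_j=a^2$. This gives $d\mu^2\le w_0+(d-w_0)a^2$, which is the upper bound.

For the remaining lower bound, use $1-\prod_jt_j^{\nu_j}\le\sum_j\nu_j(1-t_j)$ and permutation invariance to get
\begin{equation}\label{eq:dirichlet}
d(1-\mu^2)\le(1-a^2)\sum_\nu w_\nu\sum_j\nu_j=\frac{1-a^2}2\,\E\|\nabla P\|^2 .
\end{equation}
Here $\|\nabla P\|^2$ is the sum of the squares of all partial derivatives of all entries, and the equality is the Hermite form of the Gaussian Dirichlet energy. The derivative of $P$ in direction $\dot X$ is $(I-P)\dot XX^\dagger$ plus its transpose, and these two terms are orthogonal. Hence, by the formula for the mean of an inverse Wishart matrix,
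\[
\E\|\nabla P\|^2=2(p-d)\,\E\tr(X^TX)^{-1}=\frac{2d(p-d)}{p-d-1}.
\]
The equality in \eqref{eq:dirichlet} requires $P$ to lie in the Gaussian Sobolev space $W^{1,2}$. This holds because $P$ is bounded, has a square-integrable gradient, and is smooth off the set of rank-deficient matrices. That set has codimension $p-d+1\ge2$, and so is missed by almost every line parallel to a coordinate axis. We conclude that $1-\mu^2\le(1-a^2)(p-d)/(p-d-1)$. \qed

\paragraph{Proof of \eqref{eq:fluct}:}
Let $Q(X)$ be the orthonormal polar factor of $X$, so that $\sqrt d\,a'=\|Q(X)^TQ(X')\|_F$. The map $Q$ is not Lipschitz, so we truncate it. Set $b=(\sqrt p-\sqrt d)/2\ge3/2$, and let $Q_b(X)$ be obtained from $X$ by replacing each singular value $s$ by $\min\{s/b,1\}$. Then $Q_b(X)$ is the Euclidean projection of $X/b$ onto the unit ball of the spectral norm, and so $Q_b$ is $(1/b)$-Lipschitz. It follows that
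\[
g=\|Q_b(X)^TQ_b(X')\|_F
\]
is a $(2/b)$-Lipschitz function of $(X,X'')$.

The truncation error
\[
h(X)=\|Q(X)-Q_b(X)\|_F=\Big(\sum_j\max\{0,1-\sigma_j(X)/b\}^2\Big)^{1/2}
\]
is $(1/b)$-Lipschitz by (F1). By (F3) and (F4), $\PR[\sigma_{\min}(X)<b]\le e^{-b^2/2}<1/2$, so $h$ has median zero. Since $|\sqrt d\,a'-g|\le h(X)+h(X')$, (F3) yields
\[
\PR\big[|\sqrt d\,a'-\E g|>4t/b\big]\le4e^{-t^2/2}.
\]
Integrating this bound shows that $\sqrt d\,a'-\E g$ has $L^2$-norm at most $4\sqrt8/b\le12/b$. Hence $|\sqrt d\,\mu-\E g|\le12/b$. As $1/(b\sqrt d)=2\omega$, this proves \eqref{eq:fluct}. \qed

\subsection{Proof of Theorem \ref{thm:sharp}}

Since $L_0\to\infty$, the bound \eqref{eq:simplex} gives $p_{\aff}\ge(1-o(1))d/\epsilon^2$.

Suppose that $\log L=o(d^2)$, and apply Theorem \ref{thm:gauss} with $p=\lceil(1+\eta)d/\epsilon^2\rceil$ and $\tau=d$. Then $\delta=O(\sqrt{d+\log L}/d)=o(1)$. For large $d$ we therefore have $\Delta_{\aff}\le\epsilon/\sqrt{1+\eta}+\delta\le\epsilon$ with probability at least $1-e^{-d}$. As $\eta>0$ is arbitrary, $p_{\aff}=(1+o(1))d/\epsilon^2$.

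For the converse we combine the spherical embedding of \cite{CHS} with the classical cap-averaging bound for spherical codes. Suppose that $p=p_{\aff}=(1+o(1))d/\epsilon^2$, while $\log L\ge Rd^2$ along a subsequence, for some $R\in(0,1]$. Let $L'=\lfloor e^{Rd^2}\rfloor$. Projecting $L'$ mutually orthogonal subspaces to $\R^m$ gives, by Theorem \ref{thm:random}, an arrangement whose affinities are $O(\sqrt{d/m})=o(1)$. By the definition of $p_{\aff}$, there are then $L'$ subspaces of $\R^p$ with squared affinities at most $\epsilon^2+o(1)=d/p+o(1)$. Their projectors $P_\ell$ define unit vectors
\[
z_\ell=\frac{P_\ell-(d/p)I}{\sqrt{d(1-d/p)}}\in\R^{p^2},\qquad\text{with}\qquad
\langle z_i,z_j\rangle=\frac{\aff(T_i,T_j)^2-d/p}{1-d/p}\le o(1)\quad(i\ne j).
\]
Fix $h\in(0,1/2)$. For large $d$ these inner products are at most $h^2/2$. If a cap $\{z:\langle z,u\rangle\ge h\}$, $\|u\|_2=1$, contains $n$ of the $z_\ell$, the squared norm of their sum lies between $(nh)^2$ and $n+n^2h^2/2$. Thus $n\le2/h^2$. Such a cap has normalized measure $(1-h^2)^{p^2/2}e^{o(p^2)}$. Averaging over $u$ gives $\log L'\le h^2p^2$ for large $d$, and hence $R\le h^2/\epsilon^4$. For small $h$ this is a contradiction. \qed

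\end{document}
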